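\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CN}{\mathcal N_{\mathbb C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\onecolumn
\title{A Short Proof of the Capacity Formula for MIMO Gauss-Markov
Rayleigh Fading Channels with Receiver Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ezzine, Wiese, Deppe and Boche proved a single-letter capacity formula for
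multiple-input multiple-output (MIMO) Rayleigh fading channels whose gains
form a first-order Gauss-Markov process, when the input has an average power
constraint and only the receiver knows the gains. We give a short,
self-contained proof of their theorem, for every memory factor
$0\le\alpha<1$ and every spatial covariance matrix, singular or not. One
identity for the mean of a Gaussian log-likelihood ratio serves both
directions. With Jensen's inequality it gives the converse, and with
dominated convergence and Chebyshev's inequality it gives the direct part.
The proof uses no entropy, no ergodic theory and no previously established
coding theorem.
\end{abstract}

\section{Introduction}
The gains of a mobile wireless link change gradually, so consecutive channel
uses see dependent fades. A first-order Gauss-Markov process describes this
dependence by a single parameter. We consider MIMO Rayleigh fading channels
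of this kind with an average power constraint and with channel state
information at the receiver only (CSIR).

For independent and identically distributed (i.i.d.) fades, the capacity
formula is due to Telatar \cite{telatar}. Ezzine, Wiese, Deppe and Boche
proved it for Gauss-Markov fades, first for spatially white gains
\cite{ewdb1} and then for any spatial covariance \cite{ewdb2}. Most of their
proof is a variance estimate for the information density, obtained from a
series of matrix inequalities.

A shorter route is known. With CSIR, the capacity under stationary ergodic
fading has long been understood to depend only on the law of a single fade;
see \cite{bps}, \cite[Ch.~8]{tse} and the discussion in \cite{luzzi}. For the
direct part along this route, one verifies that the joint process of gain,
input and noise is ergodic, applies the ergodic theorem to the information
density and a law of large numbers to the input power, and invokes a coding
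lemma. The usual converse, also used in \cite{ewdb2}, combines Fano's
inequality, data processing, the chain rule, the Gaussian maximum-entropy
property and the concavity of $\log\det$.

Our contribution is a proof that is shorter than this route once its
ingredients are written out. It rests on three observations.
\begin{enumerate}
\item Take any input, and compare the channel with the output law of the
i.i.d.\ Gaussian input that has the same time-averaged second moments. The
mean of the log-likelihood ratio is then \emph{exactly} $n$ times the
single-letter expression. Hence the converse needs no single-letterization,
and the same identity supplies the mean needed in the direct part.
\item Any two fades can be built from two fixed independent Gaussian
matrices. Dominated convergence then shows that distant terms of the
log-likelihood ratio decorrelate. This replaces both the variance estimate
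and the ergodic theory.
\item One average produces a new codeword that meets the error requirement
and the power constraint together. No concentration of the input power and
no expurgation is needed.
\end{enumerate}

The underlying techniques are classical. Adding codewords one at a time is
Feinstein's method \cite{feinstein}, and the version in \cite{pw} already
requires only that the constraint set have probability bounded away from
zero. Auxiliary output laws are standard in converses \cite{ppv}. Our use of
Jensen's inequality is the Donsker--Varadhan argument for a Fano-type bound;
see \cite{gms} for bounds of this type. For isotropic block fading, a formula
close to our mean identity appears in \cite[Sec.~III-C]{collins}. Deriving a
weak law from vanishing covariances goes back to Bernstein. We claim only the
resulting simplification, and every step that we need is proved below.

\quad\textit{Paper Outline:} Section~\ref{sec:model} sets up the channel and
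states the theorem together with one auxiliary lemma. Section~\ref{sec:thm}
derives both directions of the theorem from that lemma, which is proved in
Section~\ref{sec:lem}. Section~\ref{sec:concl} concludes.

\quad\textit{Notation:} Logarithms are natural; passing to bits multiplies
both sides of the capacity formula by the same constant. We write
$\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a
matrix, $\mbf A^H$ for the conjugate transpose, $\vect(\mbf A)$ for the vector
of entries of $\mbf A$, and $\mbf I$ for the $N_R\times N_R$ identity.
$\CN(\bs\mu,\mbf K)$ is the circularly symmetric complex Gaussian law with
covariance $\mbf K$, shifted to mean $\bs\mu$. The compact set of positive
semi-definite $N_T\times N_T$ matrices with trace at most $P$ is
$\mc Q_{(P,N_T)}$.

\section{Channel Model, Definitions and Results}
\label{sec:model}
\subsection{Channel Model}
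The model is that of \cite{ewdb2}. With $N_T$ transmit and $N_R$ receive
antennas, an input block
$\bs t^n=(\bs t_1,\dots,\bs t_n)\in\mathbb C^{N_T\times n}$ produces
\begin{equation}
\bs Z_i=\mbf G_i\bs t_i+\bs\xi_i,\qquad i=1,\dots,n.
\label{channel}
\end{equation}
The noise vectors $\bs\xi_i$ are i.i.d.\ $\CN(\bs 0,\sigma^2\mbf I)$ with
$\sigma>0$. The $N_R\times N_T$ gain matrices obey
\begin{equation}
\mbf G_i=\sqrt\alpha\,\mbf G_{i-1}+\sqrt{1-\alpha}\,\mbf W_i,\qquad i\ge2,
\label{gain}
\end{equation}
where $0\le\alpha<1$ and
$\vect(\mbf G_1),\vect(\mbf W_2),\vect(\mbf W_3),\dots$ are i.i.d.\
$\CN(\bs0,\mbf K)$ for an arbitrary positive semi-definite $\mbf K$. The gain
sequence, the noise sequence and the input, when it is random, are mutually
independent.

The receiver observes $Y=(\bs Z^n,\mbf G^n)$. We write
$W_n(\,\cdot\,|\bs t^n)$ for the law of $Y$ when $\bs t^n$ is sent.

\subsection{Properties of the Random Gain Sequence}
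Only the laws of one and of two fades will matter. Let $\mbf G,\mbf G'$ be
independent copies of $\mbf G_1$, and put
\[
\mbf G^{(k)}=\sqrt{\alpha^k}\,\mbf G+\sqrt{1-\alpha^k}\,\mbf G',\qquad k\ge1.
\]

\begin{lemma}
\label{lem:gain}
For all $i,k\ge1$, the matrix $\mbf G_i$ has the law of $\mbf G$, and the
pair $(\mbf G_i,\mbf G_{i+k})$ has the law of $(\mbf G,\mbf G^{(k)})$.
\end{lemma}
\begin{proof}
By \eqref{gain}, $\mbf G_{i+k}-\sqrt{\alpha^k}\,\mbf G_i$ is a linear
combination of $\mbf W_{i+1},\dots,\mbf W_{i+k}$ whose squared coefficients
add up to $(1-\alpha)(1+\alpha+\dots+\alpha^{k-1})=1-\alpha^k$. It is
therefore independent of $\mbf G_i$ and distributed as
$\sqrt{1-\alpha^k}\,\mbf G'$. Taking $i=1$ gives
$\vect(\mbf G_{1+k})\sim\CN(\bs0,\mbf K)$. This is the first claim, and the
second follows.
\end{proof}

\subsection{Achievable Rate and Capacity}
Fix a power $P>0$.

\begin{definition}
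A code of length $n$ and size $M$ consists of pairs
$(\bs t^n_\ell,\mc D_\ell)$, $\ell=1,\dots,M$, where
$\norm{\bs t^n_\ell}^2\le nP$ and the $\mc D_\ell$ are disjoint Borel sets of
outputs $y=(\bs z^n,\mbf g^n)$. Its maximal error probability is
$\max_\ell W_n(\mc D_\ell^c|\bs t^n_\ell)$.
\end{definition}

The sections of $\mc D_\ell$ at fixed $\mbf g^n$ are the gain-dependent
decoding regions of \cite{ewdb2}. As there, the error probability of each
codeword is averaged over the gains.

\begin{definition}
A rate $R$ is achievable if, for all $\theta,\delta>0$ and all sufficiently
large $n$, some code of length $n$ has $\frac1n\log M\ge R-\delta$ and
maximal error probability at most $\theta$. The capacity
$C(P,N_R\times N_T)$ is the supremum of these rates.
\end{definition}

\subsection{Main Result}
\begin{theorem}[Ezzine, Wiese, Deppe and Boche \cite{ewdb2}]
\label{thm}
For every $0\le\alpha<1$ and every covariance matrix $\mbf K$, the channel
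\eqref{channel}, \eqref{gain} with CSIR has capacity
\begin{equation}
C(P,N_R\times N_T)=\max_{\mbf Q\in\mc Q_{(P,N_T)}}
\E\left[\log\det\left(\mbf I+\frac1{\sigma^2}\mbf G\mbf Q\mbf G^H\right)\right],
\label{capacity}
\end{equation}
where $\vect(\mbf G)\sim\CN(\bs0,\mbf K)$.
\end{theorem}

We prove the theorem in Section~\ref{sec:thm}. Dividing every $\bs Z_i$ and
$\mbf G_i$ by $\sigma$ replaces $(\sigma^2,\mbf K)$ by $(1,\mbf K/\sigma^2)$
and changes neither side of \eqref{capacity}. From now on, $\sigma=1$.

\subsection{Auxiliary Result}
For $\mbf Q\in\mc Q_{(P,N_T)}$, put
\[
\mbf S(\mbf g)=\mbf I+\mbf g\mbf Q\mbf g^H,\qquad
\phi(\mbf Q)=\E[\log\det\mbf S(\mbf G)].
\]
Applying $\log(1+x)\le x$ to the eigenvalues of $\mbf g\mbf Q\mbf g^H$ gives
\begin{equation}
0\le\log\det\mbf S(\mbf g)\le\tr(\mbf g\mbf Q\mbf g^H)\le P\norm{\mbf g}^2.
\label{logdet}
\end{equation}
As in \cite{ewdb2}, dominated convergence shows that $\phi$ is continuous.
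So the maximum in \eqref{capacity} exists, and we call it $R_{\max}$.

Let $\nu$ be the law of $Y$ when the input letters are i.i.d.\
$\CN(\bs0,\mbf Q)$. The gains have the same law under $W_n(\,\cdot\,|\bs t^n)$
and under $\nu$. Given $\mbf G^n=\mbf g^n$, the $\bs Z_i$ are independent,
with laws $\CN(\mbf g_i\bs t_i,\mbf I)$ in the first case and
$\CN(\bs0,\mbf S(\mbf g_i))$ in the second. Dividing these Gaussian densities,
we obtain
\begin{equation}
e^{-L(\bs t^n,y)}\,W_n(dy|\bs t^n)=\nu(dy)\qquad\text{for every }\bs t^n,
\label{change}
\end{equation}
where
\begin{equation}
L(\bs t^n,y)=\sum_{i=1}^n\Big[\log\det\mbf S(\mbf g_i)
+\bs z_i^H\mbf S(\mbf g_i)^{-1}\bs z_i-\norm{\bs z_i-\mbf g_i\bs t_i}^2\Big].
\label{L}
\end{equation}
No density of the gains or of the input is involved, so $\mbf K$ and $\mbf Q$
may be singular. We suppress the dependence of $\mbf S$, $\nu$ and $L$ on
$\mbf Q$.

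\begin{lemma}
\label{lem:aux}
Let $\mbf Q\in\mc Q_{(P,N_T)}$, and let $Y$ be the output for a random input
$\bs T^n$.
\begin{enumerate}
\item[(i)] If $\frac1n\sum_{i=1}^n\E[\bs T_i\bs T_i^H]=\mbf Q$, then
$L(\bs T^n,Y)$ is integrable and $\E[L(\bs T^n,Y)]=n\phi(\mbf Q)$.
\item[(ii)] If the $\bs T_i$ are i.i.d.\ $\CN(\bs0,\mbf Q)$, then
$\frac1nL(\bs T^n,Y)\to\phi(\mbf Q)$ in probability as $n\to\infty$.
\end{enumerate}
\end{lemma}

In (i), the input letters need not be Gaussian, centered, independent or
identically distributed. The lemma is proved in Section~\ref{sec:lem}.

\section{Proof of Theorem \ref{thm}}
\label{sec:thm}
\subsection{Direct Proof}
Let $R<R_{\max}$ and $\theta>0$. Multiplying a maximizer of $\phi$ by a
number slightly below $1$, we find $\mbf Q$ with $\tr\mbf Q<P$ and
$\phi(\mbf Q)>R$. Choose $\gamma$ with $R<\gamma<\phi(\mbf Q)$, and define
\[
\mc B(\bs t^n)=\{y:L(\bs t^n,y)>n\gamma\}.
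\]
By \eqref{change}, $\nu(\mc B(\bs t^n))\le e^{-n\gamma}$ for every $\bs t^n$.

Let the $\bs T_i$ be i.i.d.\ $\CN(\bs0,\mbf Q)$, so that the output $Y$ has
law $\nu$. By Lemma~\ref{lem:aux}(ii),
\[
\epsilon_n:=\Prob[L(\bs T^n,Y)\le n\gamma]+e^{n(R-\gamma)}\longrightarrow0.
\]
Hence $\epsilon_n/\theta+(\tr\mbf Q)/P<1$ for all sufficiently large $n$. Fix
such an $n$.

We build a code one pair at a time, starting from the empty family. Suppose
that we have $m<e^{nR}$ pairs, forming a code with
$\mc D_\ell\subset\mc B(\bs t^n_\ell)$ and with all error probabilities at
most $\theta$. Then $\mc D=\bigcup_{\ell\le m}\mc D_\ell$ satisfies
$\nu(\mc D)\le e^{n(R-\gamma)}$. A further word $\bs t^n$, with decoding
region $\mc B(\bs t^n)\setminus\mc D$, would have error probability
\[
p(\bs t^n)=W_n\big(\mc B(\bs t^n)^c\cup\mc D\,\big|\,\bs t^n\big).
\]
The union bound gives
$\E[p(\bs T^n)]\le\Prob[L(\bs T^n,Y)\le n\gamma]+\nu(\mc D)\le\epsilon_n$,
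and therefore
\[
\E\left[\frac{p(\bs T^n)}{\theta}+\frac{\norm{\bs T^n}^2}{nP}\right]
\le\frac{\epsilon_n}{\theta}+\frac{\tr\mbf Q}{P}<1.
\]
For some realization $\bs t^n$ the sum in brackets is below $1$. Both of its
terms are nonnegative, so $p(\bs t^n)<\theta$ and $\norm{\bs t^n}^2<nP$. We
append the pair $(\bs t^n,\mc B(\bs t^n)\setminus\mc D)$ and leave the earlier
pairs unchanged.

This step can be repeated until the size is at least $e^{nR}$. Thus every
$R<R_{\max}$ is achievable, and $C(P,N_R\times N_T)\ge R_{\max}$.

\subsection{Converse Proof}
Consider any code of length $n$ and size $M$ with maximal error probability
at most $\theta<1$. Let $U$ be uniform on $\{1,\dots,M\}$, independent of the
gains and the noise, and send $\bs T^n=\bs t^n_U$. The power constraint gives
\[
\mbf Q:=\frac1n\sum_{i=1}^n\E[\bs T_i\bs T_i^H]\in\mc Q_{(P,N_T)}.
\]
We use $L$ and $\nu$ for this $\mbf Q$. Put $A=M$ if $Y\in\mc D_U$, and $A=1$
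otherwise. By \eqref{change} and the disjointness of the decoding regions,
\begin{equation}
\E\big[Ae^{-L(\bs T^n,Y)}\big]
=\frac1M\sum_{\ell=1}^M\big[M\nu(\mc D_\ell)+\nu(\mc D_\ell^c)\big]\le2.
\label{two}
\end{equation}
Consequently,
\[
(1-\theta)\log M-n\phi(\mbf Q)
\overset{(a)}{\le}\E\Big[\log\big(Ae^{-L(\bs T^n,Y)}\big)\Big]
\overset{(b)}{\le}\log2,
\]
where $(a)$ uses $\Prob[Y\in\mc D_U]\ge1-\theta$ and Lemma~\ref{lem:aux}(i),
and $(b)$ uses Jensen's inequality and \eqref{two}.

Since $\phi(\mbf Q)\le R_{\max}$, every achievable rate $R$ satisfies
\[
(1-\theta)(R-\delta)\le R_{\max}+\frac{\log2}{n}
\]
for all $0<\theta<1$, all $\delta>0$ and all sufficiently large $n$. Letting
$n\to\infty$ and then $\theta,\delta\to0$ yields $R\le R_{\max}$.
Theorem~\ref{thm} follows. \qed

\section{Proof of Lemma \ref{lem:aux}}
\label{sec:lem}
\subsection{The Mean}
Write $\mbf Q_i=\E[\bs T_i\bs T_i^H]$. Since $\mbf G_i$, $\bs T_i$ and
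$\bs\xi_i$ are independent and $\bs\xi_i$ is centered, we have
$\E[\bs Z_i\bs Z_i^H|\mbf G_i]=\mbf I+\mbf G_i\mbf Q_i\mbf G_i^H$. Hence
\[
\sum_{i=1}^n\E\big[\bs Z_i^H\mbf S(\mbf G_i)^{-1}\bs Z_i\big]
\overset{(a)}{=}\E\left[\tr\left(\mbf S(\mbf G)^{-1}
\sum_{i=1}^n\big(\mbf I+\mbf G\mbf Q_i\mbf G^H\big)\right)\right]
\overset{(b)}{=}nN_R,
\]
where $(a)$ holds because each $\mbf G_i$ has the law of $\mbf G$, and $(b)$
holds because the inner sum is $n\mbf S(\mbf G)$. Also
$\sum_i\E\norm{\bs Z_i-\mbf G_i\bs T_i}^2=\sum_i\E\norm{\bs\xi_i}^2=nN_R$.
The two sums of nonnegative quadratic forms in \eqref{L} are thus integrable,
and their means cancel. The log-determinants contribute $n\phi(\mbf Q)$, which
proves (i).

\subsection{Convergence in Probability}
We have $L(\bs T^n,Y)=\sum_{i=1}^nX_i$, where $X_i=F(\mbf G_i,\bs T_i,\bs\xi_i)$
and
\[
F(\mbf g,\bs t,\bs x)=\log\det\mbf S(\mbf g)
+(\mbf g\bs t+\bs x)^H\mbf S(\mbf g)^{-1}(\mbf g\bs t+\bs x)-\norm{\bs x}^2.
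\]
The eigenvalues of $\mbf S(\mbf g)$ are at least $1$. So $F$ is continuous
and, by \eqref{logdet},
\begin{equation}
|F(\mbf g,\bs t,\bs x)|\le P\norm{\mbf g}^2
+\big(\norm{\mbf g}\norm{\bs t}+\norm{\bs x}\big)^2+\norm{\bs x}^2.
\label{poly}
\end{equation}
The $X_i$ are identically distributed. Their mean is $\phi(\mbf Q)$ by (i),
and their variance $c_0$ is finite by \eqref{poly}, because Gaussian variables
have moments of all orders.

Let $(\bs T,\bs\xi)$ and $(\bs T',\bs\xi')$ be copies of $(\bs T_1,\bs\xi_1)$,
independent of each other and of $(\mbf G,\mbf G')$. For $k\ge1$,
Lemma~\ref{lem:gain} gives
\[
c_k:=\cov(X_i,X_{i+k})
=\E\big[F(\mbf G,\bs T,\bs\xi)\,F(\mbf G^{(k)},\bs T',\bs\xi')\big]
-\phi(\mbf Q)^2,
\]
which does not depend on $i$ or $n$. Since $\alpha<1$, we have
$\mbf G^{(k)}\to\mbf G'$ pointwise as $k\to\infty$. Moreover,
$\norm{\mbf G^{(k)}}\le\norm{\mbf G}+\norm{\mbf G'}$. By \eqref{poly}, the
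product inside the expectation is therefore dominated, for all $k$, by one
polynomial in the norms of the six Gaussian variables, and this polynomial is
integrable. Dominated convergence and independence give
\[
\lim_{k\to\infty}c_k
=\E[F(\mbf G,\bs T,\bs\xi)]\,\E[F(\mbf G',\bs T',\bs\xi')]-\phi(\mbf Q)^2=0.
\]
The averages of a sequence tending to zero also tend to zero, so
\[
\var\left(\frac1nL(\bs T^n,Y)\right)
=\frac1{n^2}\sum_{i,j=1}^nc_{|i-j|}
\le\frac2n\sum_{k=0}^{n-1}|c_k|\longrightarrow0.
\]
Chebyshev's inequality now proves (ii). \qed

\begin{remark}
Lemma~4 of \cite{ewdb2} bounds this variance by $O(1/n)$. That rate is neither
part of Theorem~\ref{thm} nor needed for it, and we do not reprove it.
\end{remark}

\section{Conclusion}
\label{sec:concl}
We have derived the capacity of MIMO Gauss-Markov Rayleigh fading channels
with CSIR, an average power constraint and memory factor $0\le\alpha<1$ from
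two properties of one log-likelihood ratio. The proof also shows why the
memory factor is absent from the formula. The converse uses only the common
law of the fades. The direct part uses the memory only through the limit
$\mbf G^{(k)}\to\mbf G'$, which holds for every $\alpha<1$.

\end{document}
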